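\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}
\let\labelindent\relax
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\bar x}
\newcommand{\E}{\mathcal{E}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\lr}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{\LARGE\bf A Sharp Condition for Switching the Momentum\\ in the Adaptive Golden Ratio Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which momentum sequences $(\phi_k)$, bounded away from one, allow the golden ratio recursion to solve monotone variational inequalities at the ergodic rate $\mathcal O(k^{-1})$. With bounded stepsizes, this rate is attainable if and only if a positive fraction of the eigenvalues of the tridiagonal matrix with off-diagonal entries $1/(\phi_k-1)$ stays above some level larger than one. It is then attained for locally Lipschitz operators by an adaptive method with no linesearch and no discarded steps, and a tail average converges at the rate $o(k^{-1})$. The known range $1<\phi<3$ for constant momentum is a special case. The condition also covers arbitrary switching inside that range, and schedules that consist almost entirely of projected gradient steps. Using momentum in only one iteration out of $n$ costs a factor of order $\sqrt n$, and this order is optimal.
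\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Equilibrium problems in multi-agent control and machine learning are commonly posed as monotone variational inequalities (VIs) \cite{FP}. Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico \cite{RMG} solve them by switching between steps with and without negative momentum. This raises the question of how much momentum is needed, and how often.

\textbf{Motivating example (Bilinear zero-sum game).} The game $\min_y\max_z yz$ has the operator $F(y,z)=(z,-y)$, for which $\lr{F(x),x}=0$. Starting from $\x^1=x^1$, run
\[
x^{k+1}=\x^k-\la_kF(x^k),\qquad \x^{k+1}=x^{k+1}+\phi_{k+1}^{-1}(\x^k-x^{k+1}).
\]
Put $c_k=1/(\phi_k-1)$, $s_k=(1-\phi_{k+1}^{-1})\la_kF(x^k)$ and $s_0=0$. Then $\x^{k+1}=\x^k-s_k$ and $\x^k=x^k+c_ks_{k-1}$. Since $s_k\perp x^k$,
\begin{equation}\label{rot}
\n{\x^{k+1}}^2-\n{\x^k}^2=\n{s_k}^2-2c_k\lr{s_k,s_{k-1}}.
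\end{equation}
The sum of the right-hand sides over $k\le N$ is the quadratic form of $I-J_N$, where
\begin{equation}\label{jacobi}
J_N=\begin{pmatrix}0&c_2&&\\ c_2&0&\ddots&\\ &\ddots&\ddots&c_N\\ &&c_N&0\end{pmatrix}.
\end{equation}
Hence $\n{J_N}\le1$ forces $\n{\x^{N+1}}\ge\n{x^1}$. Replacing $s_N$ by $\la_NF(x^N)$ gives $\n{x^{N+1}}\ge\n{x^1}$ as well. In this case no choice of stepsizes brings the iterates closer to the equilibrium.

We show that the same matrix governs the general problem
\begin{equation}\label{VI}
\text{find } x^*\in\dom g\quad\text{s.t.}\quad \lr{F(x^*),x-x^*}+g(x)-g(x^*)\ge0\quad\forall x\in\mathcal V.
\end{equation}
Throughout, $\mathcal V$ is a finite-dimensional Euclidean space, $g$ is proper, lower semicontinuous and convex, and the solution set $\mathcal S$ is nonempty. The operator $F\colon\dom g\to\mathcal V$ is monotone and locally Lipschitz, by which we mean Lipschitz on bounded subsets of $\dom g$. The methods closest to ours are the following.

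\textbf{Projected (proximal) gradient descent (PGD) \cite{FP}:}
\[
x^{k+1}=\prox_{\la_kg}(x^k-\la_kF(x^k)).
\]
Small stepsizes give convergence when $F$ is Lipschitz and strongly monotone. Monotonicity alone is not enough, by \eqref{rot} with $c_k=0$.

\textbf{Forward-reflected-backward splitting \cite{MT}:}
\[
x^{k+1}=\prox_{\la g}\bigl(x^k-\la F(x^k)-c\la(F(x^k)-F(x^{k-1}))\bigr).
\]
The original method has $c=1$. Ou, Themelis and Latafat \cite{OTL} show that the constant coefficients for which small stepsizes work are exactly $c>1/2$. They also give a linesearch-free adaptive version with an ergodic $\mathcal O(k^{-1})$ rate.

\textbf{Golden ratio algorithm (GRAAL, aGRAAL) \cite{Mal}:}
\begin{equation}\label{graal}
\x^k=x^k+\phi_k^{-1}(\x^{k-1}-x^k),\qquad x^{k+1}=\prox_{\la_kg}(\x^k-\la_kF(x^k)).
\end{equation}
Malitsky takes $\phi_k\equiv\phi\le(1+\sqrt5)/2$ and, in the adaptive version aGRAAL, computes $\la_k$ from a local Lipschitz estimate. Alacaoglu, B\"ohm and Malitsky \cite{ABM} go beyond the golden ratio. The strongest result we know of is due to Soe, Tam and Vetrivel \cite{STV}. For a constant $\phi$ in the sharp range $(1,3)$, they prove convergence of an adaptive method, an ergodic $\mathcal O(k^{-1})$ rate, and a linear rate under an error bound.

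\textbf{Hybrid aGRAAL \cite{RMG}:} This is \eqref{graal} with $\phi_k\in\{\alpha,\bar\phi\}$, where $\alpha\le(1+\sqrt5)/2$ and $\bar\phi$ is large. The value $\phi_k=\infty$ gives a PGD step. A step with $\bar\phi$ is kept only if a running sum computed from the iterates is nonpositive, so one retained iteration may cost two evaluations. The convergence theorem \cite[Theorem~3.1]{RMG} states an ergodic $\mathcal O(k^{-1})$ rate for this particular switching rule.

The order $k^{-1}$ cannot be improved uniformly over problems of all dimensions \cite{Nem}. Outside the family \eqref{graal}, and with a known Lipschitz constant, anchored methods attain it for the residual of the last iterate \cite{YR,COZ}, and vanishing damping gives $o(k^{-1})$ on each fixed problem \cite{BCN}.

\textbf{Contribution.} We extend the convergence theorem of \cite{RMG} from one switching rule, and that of \cite{STV} from constant momentum, to a class of momentum sequences that cannot be enlarged.
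\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item Under a scalar condition that does not involve the iterates, Theorem~\ref{thm:erg} gives convergence of the iterates, an explicit ergodic bound, an $o(k^{-1})$ rate for a tail average, and a linear rate under an error bound. Each iteration uses one evaluation of $F$ and one prox, and the momentum may be chosen online.
\item For sequences with $\inf_k\phi_k>1$, Theorem~\ref{thm:iff} shows that the rate $\mathcal O(k^{-1})$ is attainable with bounded stepsizes if and only if, for some $\tau>1$, a positive fraction of the eigenvalues of $J_N$ are at least $\tau$. Our method attains it whenever it is attainable.
\item Theorems~\ref{thm:up} and~\ref{thm:low} give matching rates when momentum is rare. They are $\sqrt n/N$ for one momentum step in every $n$, and $N^{-(1+\vartheta)/2}$ for about $N^\vartheta$ regularly placed momentum steps among the first $N$.
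\end{enumerate}
Our stepsize rule and averaging weights differ from those of \cite{RMG}, so we do not reanalyze the two algorithms proposed there. The numerical constants are conservative, and we make no claim about practical speed.

Several ingredients are borrowed. The stepsize is the minimum of a growth term and an inverse secant slope, as in \cite{Mal,MM}. The first step of the proof of Theorem~\ref{thm:main} combines two consecutive prox inequalities, as in \cite{Mal}. Tracking the norm of a residual is familiar from last-iterate analyses such as \cite{GLG}. The scalar condition is modeled on average dwell time \cite{HM}, in particular with unstable modes \cite{ZHYM}. Counting eigenvalues of tridiagonal matrices through their pivots is classical oscillation theory \cite{Tes}.

\textbf{Notation.} The symbol $\n\cdot$ is the Euclidean norm for vectors and the spectral norm for matrices. The closed ball is $\mathbb B(\hat x,r)$, and $t_+=\max\{t,0\}$. We allow $\phi_k=\infty$, with $1/\infty=0$. An interval is a finite set of consecutive positive integers, and $J_I$ is the principal submatrix of \eqref{jacobi} indexed by the interval $I$. Its entries are nonnegative, so $\n{J_I}$ is its largest eigenvalue and has a nonnegative eigenvector. We use that $y=\prox_{\la g}(x)$ if and only if $(x-y)/\la\in\partial g(y)$.

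%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and the basic algorithm}
This section proves a descent inequality that telescopes across changes of the momentum. We use the merit function
\[
\Psi(x,y)=\lr{F(x),y-x}+g(y)-g(x),\qquad x\in\dom g.
\]
It is convex in $y$, and nonnegative when $x\in\mathcal S$. The recursion \eqref{graal} always starts from $\x^0=x^0\in\dom g$ and $\phi_1=\infty$.

We write the stepsize as $\la_k=\gamma_kP_k$. The scale $\gamma_k$ adapts to the operator, and the \emph{profile} $P_k\in(0,1]$, with $P_0=1$, adapts to the momentum. For $k\ge1$ let
\[
p_k=(1-\phi_{k+1}^{-1})P_k,\qquad \rho_k=\frac{P_{k-1}}{\phi_kP_k},\qquad q_k=p_k(2\rho_kP_k-p_k),\qquad h_k=(1-\phi_{k+1}^{-1})\la_k.
\]
Note that $\sum_{k\le N}q_k=p^\top(J_N-I)p$ for $p=(p_1,\dots,p_N)$.

\begin{definition}[Admissible sequence]\label{def:adm}
Let $\sigma,\delta\in(0,1]$ and $B\ge0$. A sequence $(\phi_k,P_k)$ in $(1,\infty]\times(0,1]$ is $(\sigma,\delta,B)$-admissible if
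\begin{equation}\label{adm}
\rho_k\le1-\sigma\ \text{ for all }k\ge1,\qquad \sum_{k\in I}(\delta P_k^2-q_k)\le B\ \text{ for every interval }I.
\end{equation}
\end{definition}
The second condition says that the counter
\begin{equation}\label{counter}
b_0=0,\qquad b_k=(b_{k-1}+\delta P_k^2-q_k)_+
\end{equation}
never exceeds $B$.

\begin{algorithm}[h]
\caption{Adaptive algorithm with variable momentum}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\dom g$, $\la_0>0$, $\bar\la\in[\la_0,\infty]$, and constants $\sigma,\delta,B$.
\STATE $\eps=\frac1{12}\sqrt{\delta\sigma/(2B+11)}$, \ $\gamma_0=\la_0$, \ $\x^0=x^0$, \ $x^1=\prox_{\la_0g}(x^0-\la_0F(x^0))$
\FOR{$k=1,2,\dots$}
\STATE Receive the next term $(\phi_k,P_k)$ of a $(\sigma,\delta,B)$-admissible sequence.
\STATE $\displaystyle\gamma_k=\min\Bigl\{(1+\eps^2P_{k-1}^2)\gamma_{k-1},\ \frac{\eps\n{x^k-x^{k-1}}}{\n{F(x^k)-F(x^{k-1})}},\ \bar\la\Bigr\}$, where the fraction is $+\infty$ if its denominator is zero.
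\STATE Set $\la_k=\gamma_kP_k$ and compute $\x^k$ and $x^{k+1}$ by \eqref{graal}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the analysis, let $d^k=(\x^k-x^{k+1})/\la_k$, so that $\xi^{k+1}:=d^k-F(x^k)\in\partial g(x^{k+1})$. Define
\[
v^k=F(x^k)+\xi^k,\qquad D_k=\gamma_kd^k,\qquad \Delta_k=D_k-D_{k-1},
\]
with $\Delta_0=0$ and $\rho_0=0$. From \eqref{graal} we have $\x^{k+1}=\x^k-p_kD_k$ and $\x^k-x^k=\rho_kP_kD_{k-1}$ for $k\ge1$. Therefore, for $k\ge0$,
\begin{equation}\label{incr}
x^k-x^{k+1}=P_k\bigl((1-\rho_k)D_k+\rho_k\Delta_k\bigr).
\end{equation}
Set $Z_0=0$ and, for $k\ge1$, $Z_k=\n{\Delta_k}^2+2\mu_k$, where
\[
\mu_k=\lr{\gamma_kv^k-D_k,\ D_k-\rho_kD_{k-1}}=\frac{\gamma_k}{P_k}\lr{\xi^k-\xi^{k+1},x^k-x^{k+1}}\ge0.
\]

\begin{theorem}[Descent under variable momentum]\label{thm:main}
Let $A=2B+10$ and
\[
\E_k(x)=\n{\x^{k+1}-x}^2+\Bigl(A-b_k+\frac\delta2P_k^2\Bigr)\n{D_k}^2+\frac{A+1}8Z_k.
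\]
For all $k\ge1$ and $x\in\dom g$, the iterates of Algorithm~\ref{alg1} satisfy
\begin{equation}\label{descent}
\E_k(x)+2h_k\Psi(x,x^k)+\frac\delta2P_k^2\n{D_k}^2+\frac18Z_k\le\E_{k-1}(x).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the distance.} The subgradient inequality at $x^{k+1}$, followed by the one at $x^k$ and the monotonicity of $F$, gives
\[
\lr{d^k,x^{k+1}-x}\ge\lr{F(x^k),x^{k+1}-x}+g(x^{k+1})-g(x)\ge\Psi(x,x^k)+\lr{v^k,x^{k+1}-x^k}.
\]
Split $\x^k-x=(\x^k-x^k)+(x^k-x^{k+1})+(x^{k+1}-x)$, and put $a_k=p_k\rho_kP_k\in[0,1]$. Since $h_k=\gamma_kp_k$, we obtain
\[
h_k\lr{d^k,\x^k-x}\ge a_k\lr{D_k,D_{k-1}}-p_kP_k\mu_k+h_k\Psi(x,x^k).
\]
Insert this into $\n{\x^{k+1}-x}^2=\n{\x^k-x}^2-2h_k\lr{d^k,\x^k-x}+p_k^2\n{D_k}^2$. With $q_k=2a_k-p_k^2$ and $2\lr{D_k,D_{k-1}}=\n{D_k}^2+\n{D_{k-1}}^2-\n{\Delta_k}^2$, this yields
\begin{equation}\label{step1}
\n{\x^{k+1}-x}^2+2h_k\Psi(x,x^k)\le\n{\x^k-x}^2-q_k\n{D_k}^2+a_k\bigl(\n{D_k}^2-\n{D_{k-1}}^2\bigr)+Z_k.
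\end{equation}

\emph{Step 2: $\n{D_k}$ grows only at second order.} We claim that
\begin{equation}\label{step2}
\n{D_k}^2-\n{D_{k-1}}^2\le\frac{72\eps^2}\sigma P_{k-1}^2\n{D_{k-1}}^2+\frac18Z_{k-1}-\frac14Z_k.
\end{equation}
In this step we drop the index $k$ and mark the index $k-1$ by a prime. Let $\nu=\eps P'$, so that $\nu^2\le\sigma/96$. Put
\[
t=\min\{\gamma/\gamma',1\},\qquad z=\gamma\bigl(F(x^k)-F(x^{k-1})\bigr),\qquad \tilde z=z+(\gamma/\gamma'-1)_+D'.
\]
Since $v^k=d^{k-1}+F(x^k)-F(x^{k-1})$, we have $\gamma v^k=tD'+\tilde z$. Expanding both sides verifies the identity
\[
(1-t\rho)\bigl(\n{D'}^2-\n D^2\bigr)=2\lr{tD'-D,D-\rho D'}+(1-t)(1-\rho)\bigl(\n D^2+\n{D'}^2\bigr)+(t+\rho)\n\Delta^2.
\]
Because $\n D^2+\n{D'}^2\ge\frac12\n\Delta^2$, the last two terms add up to at least $\frac12(1+t)(1+\rho)\n\Delta^2\ge\frac12\n\Delta^2$. The inner product equals $\mu-\lr{\tilde z,\Delta}-(1-\rho)\lr{\tilde z,D'}$. We use $2\lr{\tilde z,\Delta}\le\frac14\n\Delta^2+4\n{\tilde z}^2$ and divide by $1-t\rho$. As $\sigma\le1-\rho\le1-t\rho\le1$, we get
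\begin{equation}\label{step2a}
\n D^2-\n{D'}^2\le-\frac14Z+\frac4\sigma\n{\tilde z}^2+2\lr{\tilde z,D'}_+.
\end{equation}

It remains to bound the terms in $\tilde z$. Let $\zeta=(1-\rho')\n{D'}+\rho'\n{\Delta'}$. The stepsize rule and \eqref{incr} give $\n z\le\nu\zeta$. Monotonicity of $F$ and \eqref{incr} give $(1-\rho')\lr{z,D'}\le\rho'\n z\n{\Delta'}$. Hence
\[
\zeta\lr{z,D'}\le2\rho'\n z\n{D'}\n{\Delta'}\le2\nu\zeta\n{D'}\n{\Delta'}.
\]
Thus $\lr{z,D'}\le2\nu\n{D'}\n{\Delta'}$. This also holds if $\zeta=0$, since then $z=0$. Finally, $(\gamma/\gamma'-1)_+\le\nu^2$, so
\begin{align*}
2\lr{\tilde z,D'}_+&\le2\nu^2\n{D'}^2+4\nu\n{D'}\n{\Delta'}\le66\nu^2\n{D'}^2+\tfrac1{16}\n{\Delta'}^2,\\
\frac4\sigma\n{\tilde z}^2&\le\frac4\sigma(\nu+\nu^2)^2\max\{\n{D'}^2,\n{\Delta'}^2\}\le\frac{6\nu^2}\sigma\n{D'}^2+\tfrac1{16}\n{\Delta'}^2.
\end{align*}
Together with \eqref{step2a} and $\n{\Delta'}^2\le Z'$, this proves \eqref{step2}.

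\emph{Step 3: the counter.} By \eqref{counter}, $-q_k\le b_k-b_{k-1}-\delta P_k^2$. So \eqref{step1} implies
\begin{multline*}
\n{\x^{k+1}-x}^2+(A-b_k+\delta P_k^2)\n{D_k}^2+2h_k\Psi(x,x^k)\\
\le\n{\x^k-x}^2+(A-b_{k-1})\n{D_{k-1}}^2+(A-b_{k-1}+a_k)\bigl(\n{D_k}^2-\n{D_{k-1}}^2\bigr)+Z_k.
\end{multline*}
The factor $A-b_{k-1}+a_k$ lies in $[B+10,A+1]$, and $72(A+1)\eps^2/\sigma=\delta/2$. By \eqref{step2}, the last two terms are therefore at most
\[
\frac\delta2P_{k-1}^2\n{D_{k-1}}^2+\frac{A+1}8Z_{k-1}-\frac{A+2}8Z_k.
\]
Rearranging gives \eqref{descent}.
\end{proof}

\textbf{Algorithm~\ref{alg1}.} In \cite[Theorem~2.1]{RMG}, the squared distance has the weight $\phi_{k+1}/(\phi_{k+1}-1)$, which changes at every switch. In \eqref{descent} its weight is always one. A PGD step has $q_k<0$ and may increase the distance. The term $(A-b_k)\n{D_k}^2$ pays for that increase and is refilled by the momentum steps. The proof uses only the realized sequence $(\phi_k,P_k)$, which may therefore depend on the past iterates in any way.

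%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A switching algorithm without resets}
The counter \eqref{counter} can be updated without evaluating $F$. Admissibility can thus be enforced before a step is taken, and no step has to be undone.

\begin{algorithm}[h]
\caption{Switching rule for line 3 of Algorithm~\ref{alg1}}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $\alpha\in(1,3)$, $P_{\min}\in(0,1]$. Set $\sigma=1-1/\alpha$, $\delta=\frac\sigma2(3/\alpha-1)$, $B=6$, $(\phi_1,P_1)=(\infty,1)$, mode $=$ free.
\FOR{$k=2,3,\dots$}
\STATE If $b_{k-2}>2$, set mode $=$ forced. If $b_{k-2}=0$, set mode $=$ free.
\IF{mode $=$ free}
\STATE Choose, by any rule, $\phi_k\in[\alpha,\infty]$ and $P_k\in[P_{\min},1]$ with $\phi_kP_k\ge\alpha P_{k-1}$.
\ELSE
\STATE $(\phi_k,P_k)=(\alpha,1)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Algorithm~\ref{alg2}.} In the free mode one may use any heuristic, such as the residual test of \cite{RMG}. The resulting sequence is always admissible. Indeed, $\rho_k\le1/\alpha=1-\sigma$ in both modes. Since $\delta\le1/6$ and $q_k\ge-P_k^2$, we also have $b_k\le b_{k-1}+\frac76P_k^2$. Counting iteration $1$ as free and setting $b_{-1}=0$, there are two cases.
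\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item \textbf{Iterations $k-1$, $k$, $k+1$ are all forced.} Then $q_k=2\delta$ and $b_k=(b_{k-1}-\delta)_+$.
\item \textbf{One of them is free.} Then one of $b_{k-3},b_{k-2},b_{k-1}$ is at most $2$, so $b_k\le2+3\cdot\frac76<6$.
\end{enumerate}
By induction, $b_k\le6$ for all $k$. Moreover, $p_k\ge\sigma P_{\min}$.

A forced phase lasts at most $\lceil6/\delta\rceil+2$ iterations. If the free choice is always $(\infty,P_{\min})$, a free phase lasts at least $5/(7P_{\min}^2)$ iterations. The share of PGD steps can therefore be made arbitrarily close to one.

We measure accuracy by the restricted gap $e_r(y)=\sup_{x\in\mathcal U}\Psi(x,y)$, where $\mathcal U=\dom g\cap\mathbb B(\hat x,r)$ and $\hat x\in\dom g$. It is nonnegative when $\mathcal U$ contains a solution. The averages are
\[
X_{M,N}=\frac{\sum_{k=M+1}^Nh_kx^k}{\sum_{k=M+1}^Nh_k},\qquad X_N=X_{0,N}.
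\]
For constant momentum, $X_N$ is the $\la_k$-weighted average used in \cite{Mal,RMG}.

\begin{theorem}[Ergodic convergence]\label{thm:erg}
Run Algorithm~\ref{alg1} with any admissible sequence. Fix $x^*\in\mathcal S$, let $L>0$ be a Lipschitz constant of $F$ on $\dom g\cap\mathbb B(x^*,2\sqrt{\E_0(x^*)})$, and put $\underline\gamma=\min\{\la_0,\eps/L\}$.
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item All $x^k$ lie in this ball, and for all $N\ge1$,
\begin{equation}\label{gap}
e_r(X_N)\le\frac{(\n{x^1-\hat x}+r)^2+(2B+11)\n{x^1-x^0}^2}{2\underline\gamma\sum_{k=1}^Np_k}.
\end{equation}
\item If $\sum_kP_k^2=\infty$, then $v^k\to0$ and $(x^k)$ converges to a solution.
\item If $\liminf_NN^{-1}\sum_{k\le N}p_k>0$ and $\mathcal U$ contains a solution, then
\[
e_r(X_N)=\mathcal O(N^{-1}),\qquad e_r(X_{\lfloor\sqrt N\rfloor,N})=o(N^{-1}),\qquad \min_{k\le N}\n{v^k}=o(N^{-1/2}).
\]
\item Suppose that $\inf_kP_k>0$, and that for some $\kappa$ we have $\dist(x,\mathcal S)\le\kappa\n v$ for all $x$ near $\lim_kx^k$ and all $v\in F(x)+\partial g(x)$. Then $(x^k)$ converges R-linearly.
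\end{enumerate}
The conditions on $P_k$ and $p_k$ in (ii)--(iv) hold for every run of Algorithm~\ref{alg2}.
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The exact range of momentum sequences}
We now fix a momentum sequence and ask what the best stepsizes can achieve. Assume that $c_k=1/(\phi_k-1)\le\bar c$ for some $\bar c>0$. Let $n_\tau(N)$ be the number of eigenvalues of $J_N$, with multiplicity, that are at least $\tau$.

A problem \eqref{VI} with starting point $x^0$ is called \emph{normalized} if $F$ is $1$-Lipschitz and $\dist(x^0,\mathcal S)\le1$. For such problems we take $\hat x=x^0$ and $r=2$.

\begin{theorem}[Upper bound]\label{thm:up}
Let $\tau\in(1,2]$. Suppose that the positive integers are partitioned into intervals $I_1,I_2,\dots$ with $\n{J_{I_i}}\ge\tau$. Then some profile makes $(\phi_k,P_k)$ admissible and satisfies
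\[
\sum_kP_k^2=\infty,\qquad \sum_{k\in I_i}p_k\ge a\sqrt{|I_i|}\quad\text{for all }i.
\]
With this profile, the iterates of Algorithm~\ref{alg1} converge to a solution. On normalized problems, with $\la_0=\bar\la=1$,
\[
e_2(X_N)\le C\Bigl(\sum_{i:\,I_i\subset[1,N]}\sqrt{|I_i|}\Bigr)^{-1}.
\]
The positive constants $\sigma,\delta,B,a,C$ depend only on $\tau$ and $\bar c$.
\end{theorem}

The profile is explicit. On $I_i$, it uses the momentum values only up to the first index after $I_i$. For the converse, define
\[
\Gamma_N(\tau)=\begin{cases}\bigl(N(1+n_\tau(N))/(1-\tau)\bigr)^{1/2},&0<\tau<1,\\[1mm] N^{3/4}\bigl(1+n_\tau(N)+N(\tau-1)^2\bigr)^{1/4},&1\le\tau\le1.1.\end{cases}
\]

\begin{theorem}[Lower bound]\label{thm:low}
Let $\bar\la<\infty$. There are $a>0$ and $K_0\ge1$, depending only on $\bar\la$ and $\bar c$, with the following property. For all $N\ge1$, $\tau\in(0,1.1]$ and $K\ge K_0$, there is a normalized problem on $\R^4$, with $g=0$ and $F$ linear and skew-symmetric, such that for \emph{every} choice of stepsizes in $(0,\bar\la]$ the recursion \eqref{graal} satisfies
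\begin{equation}\label{low}
e_2(X_N)\ge\frac a{K\,\Gamma_N(\tau)}.
\end{equation}
Moreover, either $\max_{k\le N+1}\n{x^k}\ge K/\sqrt2$, or \eqref{low} holds for every convex combination of $x^1,\dots,x^N$ in place of $X_N$.
\end{theorem}

\begin{theorem}[Characterization]\label{thm:iff}
The following statements are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item For some $\tau>1$, $\liminf_{N\to\infty}n_\tau(N)/N>0$.
\item Some profile makes $(\phi_k,P_k)$ admissible with $\liminf_NN^{-1}\sum_{k\le N}p_k>0$. In particular, Theorem~\ref{thm:erg}(i)--(iii) applies.
\item There are $C,\bar\la<\infty$ such that every normalized problem admits stepsizes in $(0,\bar\la]$ with $e_2(X_N)\le C/N$ for all $N$.
\item There are $C,\bar\la<\infty$ such that every normalized problem admits stepsizes in $(0,\bar\la]$ for which, for all $N$, $\n{x^N-x^0}\le C$ and some convex combination $Y$ of $x^1,\dots,x^N$ has $e_2(Y)\le C/N$.
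\end{enumerate}
\end{theorem}

The three theorems are proved in the Appendix. In (c) and (d) the stepsizes may be chosen with full knowledge of the problem. So Algorithm~\ref{alg1}, which sees only secant slopes, attains the rate $\mathcal O(N^{-1})$ for every momentum sequence for which any bounded stepsizes do.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples of switching schedules}
We apply the results to four classes of schedules $(\phi_k)_{k\ge2}$. Worst-case rates refer to $e_2(X_N)$ on normalized problems with stepsizes at most $1$.

\begin{enumerate}[label=(\arabic*),itemsep=1mm,leftmargin=6mm]
\item \textbf{Arbitrary switching below three.} Let $\phi_k\in[\phi_-,\phi_+]\subset(1,3)$ be chosen online by any rule, and take $P_k\equiv1$. For $k\ge2$,
\[
q_k=(1-\phi_{k+1}^{-1})(2\phi_k^{-1}+\phi_{k+1}^{-1}-1)\ge(1-1/\phi_-)(3/\phi_+-1)=:\delta.
\]
The sequence is admissible with this $\delta$, $\sigma=1-1/\phi_-$ and $B=2$. Theorem~\ref{thm:erg} applies with no switching test.

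\item \textbf{Periodic schedules.} If $\sup_N\n{J_N}>1$, periodicity gives a partition as in Theorem~\ref{thm:up} into intervals of bounded length. The iterates then converge and the rate is $\mathcal O(N^{-1})$. If $\sup_N\n{J_N}\le1$, the motivating example rules out convergence for all stepsizes, bounded or not. Two cases are explicit.
\begin{itemize}
\item Alternating between $\alpha$ and $\bar\phi$ works if and only if $\frac1{\alpha-1}+\frac1{\bar\phi-1}>1$. The left side equals $\sup_N\n{J_N}$, as the row sums and the constant test vector show.
\item Repeating $j$ steps with momentum $\alpha$ followed by $m\ge1$ PGD steps works if and only if
\[
\alpha<1+2\cos\frac\pi{j+2}.
\]
Here $J_N$ splits into paths with at most $j$ edges of weight $1/(\alpha-1)$, and a path with $j$ unit edges has norm $2\cos\frac\pi{j+2}$. The thresholds $2,\ 1+\sqrt2,\ \frac{3+\sqrt5}2,\dots$ increase to $3$ and do not depend on $m$.
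\end{itemize}

\item \textbf{Rare momentum.} Fix $\alpha\in(1,2)$ and integers $0=k_0<k_1<\cdots$ with $k_i-k_{i-1}\ge2$. Let $\phi_{k_i}=\alpha$ for $i\ge1$, and $\phi_k=\infty$ otherwise. The intervals $I_i=(k_{i-1},k_i]$ have $\n{J_{I_i}}=1/(\alpha-1)>1$. By Theorem~\ref{thm:up}, the iterates converge however sparse the $k_i$ are.

Since $n_{1/2}(N)=\#\{i\ge1:k_i\le N\}$, Theorem~\ref{thm:low} with $\tau=1/2$ matches Theorem~\ref{thm:up} in the following cases. For $k_i=in$ and $N\ge n$, the best worst-case rate is $\Theta(\sqrt n/N)$, with constants depending only on $\alpha$. For $k_i=2\lceil i^{1/\vartheta}\rceil$ with $\vartheta\in(0,1]$, it is $\Theta(N^{-(1+\vartheta)/2})$.

\item \textbf{Constant momentum near and beyond three.} For a finite $\phi_k\equiv\phi$ and $\tau=2/(\phi-1)$, we have $n_\tau(N)=0$. Theorem~\ref{thm:low} gives the lower bounds $\Omega(N^{-1/2})$ for $\phi>3$ and $\Omega(N^{-3/4})$ for $\phi=3$. As $\phi\uparrow3$, it shows that the constant in any bound $C/N$ is at least of order $(3-\phi)^{-1/2}$. Example~(1) attains this order, because $\eps$ is proportional to $\sqrt\delta$.
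\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Appendix}
We begin with two lemmas and then prove the remaining theorems.

\begin{definition}[Cuts]
Fix $\tau>0$ and put $t_0=1$. For $j\ge1$, let $t_j$ be the smallest $t>t_{j-1}$ with $\n{J_{[t_{j-1},t]}}\ge\tau$, as long as there is one. The indices $t_1,t_2,\dots$ are the cuts at level $\tau$, and $m_\tau(N)$ is the number of cuts in $[1,N]$.
\end{definition}

\begin{lemma}[Counting eigenvalues]\label{lem:cuts}
We have $n_\tau(N)\le m_\tau(N)\le3n_\tau(N)$.
\end{lemma}
\begin{proof}
Let $\tilde J$ be $J_N$ with $c_k$ replaced by zero at every cut $k$. By minimality of the cuts, $\tau I-\tilde J$ is positive definite. The quadratic forms of $J_N$ and $\tilde J$ agree on the vectors that vanish at all cuts. These form a subspace of codimension $m_\tau(N)$, so the min-max principle gives the first inequality.

The intervals $[t_{j-1},t_j]$ with $j=1,4,7,\dots$ are disjoint and not adjacent. On the span of their top eigenvectors, the Rayleigh quotient of $J_N$ is at least $\tau$. At least $m_\tau(N)/3$ of these intervals lie in $[1,N]$, which gives the second inequality.
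\end{proof}

\begin{lemma}[Growth on a rotation]\label{lem:growth}
Identify $\R^2$ with $\mathbb C$, and let $g=0$ and $F(x)=\mathrm i\omega x$ with $\omega>0$. There is $K_0\ge1$, depending only on $\omega$, with the following property. If $x^1\ne0$, $0<\omega\la_k\le0.01$ for all $k$, $\tau\in(0,1.1]$, and $\sum_{k\le N}h_k=K\,\Gamma_N(\tau)$ with $K\ge K_0$, then $\n{\x^{N+1}}\ge(1+K)\n{x^1}$.
\end{lemma}
\begin{proof}
Let $s_k=h_kF(x^k)$ and $s_0=0$, as in \eqref{rot}, and let $m=m_\tau(N)$. We have
\begin{equation}\label{small}
x^{k+1}-x^k=c_ks_{k-1}-(1+c_{k+1})s_k,\qquad (1+c_{k+1})\n{s_k}\le0.01\n{x^k}.
\end{equation}
By induction, $(1+c_k)\n{s_{k-1}}\le0.02\n{x^k}$, and the points $x^{k+1}$, $\x^k$, $\x^{k+1}$ lie within $0.03\n{x^k}$ of $x^k$. In particular $x^k\ne0$.

\emph{Step 1: completing squares.} The matrix $\tau I-\tilde J$ from the previous proof is positive definite. Its Cholesky factorization gives numbers $\beta_k>0$ and $\ell_k\ge0$ with $\ell_k^2+\beta_k^2=\tau$. They satisfy $\ell_k=0$ if $k=1$ or $k$ is a cut, and $\ell_k\beta_{k-1}=c_k$ otherwise. With $\beta_0=0$, define
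\[
w_k=\ell_ks_k-\beta_{k-1}s_{k-1},\qquad G_k=\n{\x^{k+1}}^2-\beta_k^2\n{s_k}^2.
\]
Then \eqref{rot} becomes
\[
G_k-G_{k-1}=\n{w_k}^2+(1-\tau)\n{s_k}^2-2c_k\lr{s_k,s_{k-1}}\mathbf 1_{\{k\text{ is a cut}\}}.
\]
By the estimates above, $G_k$ and $G_{k-1}$ both lie between $\frac12\n{x^k}^2$ and $2\n{x^k}^2$, and the last term is at most $\frac12\n{x^k}^2$ in absolute value. Let $Y_k=\n{s_k}/\n{x^k}=\omega h_k$ and $W_k=\n{w_k}/\n{x^k}$, both of which are at most $1$. Apply the mean value theorem to $\log G_k-\log G_{k-1}$ and sum over $1\le k\le N$. This gives
\begin{equation}\label{log}
\log\frac{\n{\x^{N+1}}^2}{\n{x^1}^2}\ge\log\frac{G_N}{G_0}\ge\frac12\sum W_k^2+\Bigl(\frac12(1-\tau)_+-2(\tau-1)_+\Bigr)\sum Y_k^2-m.
\end{equation}
If $\tau<1$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:cuts} show that the right side is at least
\begin{equation}\label{sub}
\bigl(\tfrac12\omega^2K^2-3\bigr)\bigl(1+n_\tau(N)\bigr).
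\end{equation}

\emph{Step 2: a fourth-order estimate for $1\le\tau\le1.1$.} We show that, for an absolute constant $C_0$,
\begin{equation}\label{fourth}
\sum Y_k^4\le C_0\Bigl(\sum W_k^2+m+1\Bigr).
\end{equation}
Let $\mathcal A=\{k\le N:\ell_k^2\le0.9\}$, and let $\mathcal B$ be its complement in $[1,N]$.

Take $k\in\mathcal A$ with $k<N$ that is not a cut. Then $c_ks_{k-1}=\ell_k(\ell_ks_k-w_k)$. Using $s_k\perp x^k$, $s_{k+1}\perp x^{k+1}$ and \eqref{small}, we find
\[
\lr{w_{k+1},x^{k+1}}=-\beta_k\lr{s_k,x^{k+1}-x^k}=\beta_k\bigl((1+c_{k+1}-\ell_k^2)\n{s_k}^2+\ell_k\lr{s_k,w_k}\bigr).
\]
Since $\beta_k^2\ge0.1$, this gives $0.1\,Y_k^2\le W_k+4W_{k+1}$. For the at most $m+1$ other indices in $\mathcal A$ we use $Y_k\le1$. This proves \eqref{fourth} with the left sum restricted to $\mathcal A$.

For $k\in\mathcal B$ we have $k\ge2$ and $Y_k\le(W_k+\beta_{k-1}Y_{k-1}/0.97)/\sqrt{0.9}$. If $k-1\in\mathcal A$, then $\beta_{k-1}^2\le1.1$ and $Y_k\le2W_k+2Y_{k-1}$. If $k-1\in\mathcal B$, then $\beta_{k-1}^2<0.2$ and $Y_k\le2W_k+\frac12Y_{k-1}$. Minkowski's inequality gives
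\[
\n{Y_{\mathcal B}}_4\le2\n W_4+2\n{Y_{\mathcal A}}_4+\tfrac12\n{Y_{\mathcal B}}_4.
\]
Since $\sum W_k^4\le\sum W_k^2$, \eqref{fourth} follows.

\emph{Step 3: conclusion.} For $\tau\ge1$, insert \eqref{fourth} into \eqref{log} and use
\[
2(\tau-1)Y_k^2\le\frac{Y_k^4}{4C_0}+4C_0(\tau-1)^2,\qquad \sum Y_k^4\ge\frac{\omega^4K^4\,\Gamma_N(\tau)^4}{N^3}.
\]
With Lemma~\ref{lem:cuts}, the right side of \eqref{log} is at least
\begin{equation}\label{crit}
\Bigl(\frac{\omega^4K^4}{4C_0}-4C_0-5\Bigr)\bigl(1+n_\tau(N)+N(\tau-1)^2\bigr).
\end{equation}
Choose $K_0$ so that the first factors in \eqref{sub} and \eqref{crit} are at least $2\log(1+K)$ for all $K\ge K_0$. The second factors are at least one, so the lemma follows.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:erg}.}
(i) Taking $x=x^*$ in \eqref{descent} shows that $\E_k(x^*)$ is nonincreasing and that
\begin{equation}\label{summable}
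\sum_k\bigl(P_k^2\n{D_k}^2+Z_k\bigr)<\infty.
\end{equation}
Both $\n{\x^{k+1}-x^*}^2$ and $\n{D_k}^2$ are at most $\E_0(x^*)$. Since $\n{x^{k+1}-\x^{k+1}}\le\n{D_k}$ and $x^0=\x^1+D_0$, all $x^k$ lie in the stated ball. The stepsize rule then gives $\gamma_k\ge\min\{\gamma_{k-1},\eps/L\}$, so $\gamma_k\ge\underline\gamma$. Summing \eqref{descent} and using the convexity of $\Psi(x,\cdot)$, we obtain
\begin{equation}\label{tele}
2\Bigl(\sum_{k=M+1}^Nh_k\Bigr)\Psi(x,X_{M,N})\le\E_M(x)-\E_N(x).
\end{equation}
The case $M=0$ gives \eqref{gap}, because $\E_N\ge0$, $h_k\ge\underline\gamma p_k$ and $\E_0(x)\le\n{x^1-x}^2+(2B+11)\n{x^1-x^0}^2$.

(ii) By \eqref{step2} and \eqref{summable}, the positive increments of $\n{D_k}^2$ are summable, so $\n{D_k}$ converges. Its limit is zero by \eqref{summable} and $\sum P_k^2=\infty$. From $v^{k+1}=d^k+F(x^{k+1})-F(x^k)$ and \eqref{incr},
\begin{equation}\label{res}
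\n{v^{k+1}}\le(\underline\gamma^{-1}+L)\n{D_k}+L\sqrt{Z_k}\to0.
\end{equation}
Let $x^{k_j}\to\tilde x$ be a convergent subsequence. Then $(F(x^{k_j}))$ is a Cauchy sequence, with limit $f$ say, and $\xi^{k_j}\to-f$. The graph of $\partial g$ is closed, so $-f\in\partial g(\tilde x)$. Hence $\tilde x\in\dom g$, $f=F(\tilde x)$ and $\tilde x\in\mathcal S$. The sequence $\E_k(\tilde x)$ is therefore nonincreasing. It tends to zero along $k=k_j-1$, so it tends to zero, and $x^k\to\tilde x$.

(iii) The first claim follows from \eqref{gap}. Let $M=\lfloor\sqrt N\rfloor$. Since $p_k\le1$, there is $a>0$ with $\sum_{M<k\le N}p_k\ge aN$ for large $N$. By Cauchy--Schwarz, $\sum_{M<k\le N}P_k^2\ge a^2N$, so (ii) applies. Thus $\x^k$ converges, $D_k\to0$ and $Z_k\to0$. The right side of \eqref{tele} then tends to zero uniformly over the bounded set $\mathcal U$, which gives the second claim. By \eqref{summable} and \eqref{res}, $\sum_{k>M}P_k^2\n{v^{k+1}}^2\to0$, which gives the third.

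(iv) Let $\bar\E_k=\inf_{x\in\mathcal S}\E_k(x)$. By \eqref{descent} and $\inf P_k>0$, there is $a>0$ with $\bar\E_k+a(\n{D_k}^2+Z_k)\le\bar\E_{k-1}$. For large $k$ we have $\dist(\x^{k+1},\mathcal S)\le\n{D_k}+\kappa\n{v^{k+1}}$, so \eqref{res} gives $\bar\E_k\le C(\n{D_k}^2+Z_k)$ for some $C$. Hence $\bar\E_k$ decays geometrically, and by \eqref{incr} so does $\n{x^{k+1}-x^k}$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:up}.}
Define $\eta>0$ by $(1+\eta)^2=(1+\tau)/2$. On each $I_i$, let $(u_k)_{k\in I_i}$ be a nonnegative unit top eigenvector of $J_{I_i}$ with $\eta/\sqrt{|I_i|}$ added to every entry, and set $u_0=0$. On $I_i$, the squared norm of $u$ is at most $(1+\tau)/2\le2$, and $u^\top J_{I_i}u\ge\tau$.

Let $I$ be any interval, and suppose that it contains exactly $j$ of the $I_i$. It meets at most two others, so
\begin{equation}\label{blocks}
\sum_{k\in I}(2c_ku_ku_{k-1}-u_k^2)\ge\frac{\tau-1}2\,j-4,\qquad \sum_{k\in I}u_k^2\le2j+4.
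\end{equation}
Put $\chi=1/(2+2\bar c)$ and $\delta=\sigma^2=\chi^3(\tau-1)$, and define
\[
P_k=\max\Bigl\{(1+c_{k+1})\chi u_k,\ \frac{P_{k-1}}{(1-\sigma)\phi_k}\Bigr\}.
\]
Then $\rho_k\le1-\sigma$ and $p_k\ge\chi u_k>0$. Since $\phi_k^{-1}\le1-2\chi\le(1-\sigma)^2$, we have $P_k\le1$ and $P_k^2\le\frac14u_k^2+(1-2\chi)P_{k-1}^2$. Summing over $I$ and using \eqref{blocks} gives
\begin{equation}\label{Psum}
\sum_{k\in I}P_k^2\le\frac{j+4}{4\chi}.
\end{equation}

Next we bound $q_k$. Let $y=P_{k-1}/\phi_k\ge c_k\chi u_{k-1}$ and $\psi(p)=p(2y-p)=y^2-(p-y)^2$, so that $q_k=\psi(p_k)$. If $p_k=\chi u_k$ or $p_k\le y$, then $\psi(p_k)\ge\psi(\chi u_k)$. Otherwise $y=(1-\sigma)P_k<p_k\le P_k$, and $\psi(p_k)\ge y^2-\sigma^2P_k^2$. In all cases,
\[
q_k\ge\psi(\chi u_k)-\sigma^2P_k^2\ge\chi^2(2c_ku_ku_{k-1}-u_k^2)-\sigma^2P_k^2.
\]
Combining this with \eqref{blocks} and \eqref{Psum}, we get
\[
\sum_{k\in I}(\delta P_k^2-q_k)\le\chi^2\frac{\tau-1}2(j+4)-\chi^2\Bigl(\frac{\tau-1}2\,j-4\Bigr)\le6\chi^2\le2.
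\]
So the sequence is $(\sigma,\delta,2)$-admissible. Also, $\sum_{k\in I_i}p_k\ge\chi\eta\sqrt{|I_i|}$ and $\sum_{k\in I_i}P_k^2\ge\chi^2$.

The remaining claims follow from Theorem~\ref{thm:erg}(i) and (ii). For a normalized problem with $\la_0=1$, we have $\underline\gamma=\eps$. If $x^*$ is the solution nearest to $x^0$, nonexpansiveness of the prox gives $\n{x^1-x^*}\le2$, so the numerator in \eqref{gap} is bounded by a constant. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:low}.}
Let $\omega=\min\{1,0.01/\bar\la\}$, take $K_0$ from Lemma~\ref{lem:growth}, and write $\Gamma=\Gamma_N(\tau)\ge1$. On $\R^4=\mathbb C^2$, let
\[
F(x_1,x_2)=(\mathrm i\omega x_1,\ \mathrm i\omega_0x_2),\qquad \omega_0=\frac\omega{10(1+\bar c)K\Gamma},\qquad x^0=\tfrac1{\sqrt2}(1,1).
\]
This problem is normalized. The set $\mathcal U$ contains the unit ball and $\Psi(x,y)=-\lr{x,F(y)}$, so $e_2(y)\ge\n{F(y)}$. Both components of $x^1$ have modulus at least $1/\sqrt2$. Let $H=\sum_{k\le N}h_k$.

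Suppose first that $H\le K\Gamma$. Then $\omega_0\sum_{k=1}^N\la_k\le0.1$. Since $x^{k+1}-x^1=-\sum_{1\le j<k}h_jF(x^j)-\la_kF(x^k)$, induction gives $|x_2^k-x_2^1|\le\frac12|x_2^1|$ for $1\le k\le N$. Every convex combination $Y$ of $x^1,\dots,x^N$ therefore satisfies $e_2(Y)\ge\omega_0/(2\sqrt2)$.

Suppose now that $H=K'\Gamma$ with $K'>K$. Lemma~\ref{lem:growth}, applied to the first component, gives $|\x_1^{N+1}|\ge(1+K')|x_1^1|$. As $\x^{N+1}$ is a convex combination of $x^1,\dots,x^{N+1}$, one of these points has norm at least $K/\sqrt2$. By linearity, $HF(X_N)=x^1-\x^{N+1}$. Hence $e_2(X_N)\ge K'/(\sqrt2H)=1/(\sqrt2\,\Gamma)$.

Both claims follow with $a=\omega/(30(1+\bar c))$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:iff}.}
Assume (a). We may take $\tau\le2$, since $n_\tau$ is nonincreasing in $\tau$. By Lemma~\ref{lem:cuts} there are infinitely many cuts. The intervals $I_i=[t_{2i-2},t_{2i}-1]$ partition the positive integers. Each contains $[t_{2i-2},t_{2i-1}]$, so $\n{J_{I_i}}\ge\tau$. At least $\lfloor n_\tau(N)/2\rfloor$ of them lie in $[1,N]$, and Theorem~\ref{thm:up} gives (b).

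Assume (b). Since $p_1>0$, we have $\inf_NN^{-1}\sum_{k\le N}p_k>0$. Run Algorithm~\ref{alg1} with $\la_0=\bar\la=1$. On normalized problems, $\underline\gamma=\eps$ and $\n{x^1-x^*}\le2$ as above. Theorem~\ref{thm:erg}(i) then gives both (c) and (d).

Finally, suppose that (a) fails, and let any $C,\bar\la<\infty$ be given. Take $a$ and $K_0$ from Theorem~\ref{thm:low}, and fix $K\ge K_0$ with $K/\sqrt2>C+1$. For every $\tau\in(1,1.1]$ we have $\liminf_Nn_\tau(N)/N=0$, and so $\liminf_N\Gamma_N(\tau)/N=\sqrt{\tau-1}$. We can therefore choose $\tau$ and $N$ with $a/(K\Gamma_N(\tau))>C/N$. The problem given by Theorem~\ref{thm:low} violates both (c) and (d) for these $C$ and $\bar\la$. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
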